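# Decentralized Rendezvous of Nonholonomic Robots with Guaranteed Clearance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rendezvous at a prescribed pose is studied for $N$ unicycles with bounded inputs and mutual sensing range $R$, only one of which knows the destination. Let $\delta$ be a required clearance with $(N-1)\delta<R$, and let $R_r>(N-1)\delta$. A decentralized controller is constructed that succeeds from every connected initial configuration whose pairwise distances exceed $\delta$. The network stays connected, and all positions and headings converge to the prescribed ones. All distances stay above $\delta$ until the whole group is within $R_r$ of the destination, and above a fixed multiple of the remaining error afterwards. No messages are sent. A follower uses the number $N$, a compass, a timer, the relative positions of its neighbors, and the heading of the informed robot when it is in range. The threshold $(N-1)\delta$ replaces the threshold $(N-1)R$ of Kan et al. It is shown to be sharp among controllers, centralized or not, whose trajectories depend continuously on the followers' initial positions, converge locally uniformly, and leave the informed robot in place when it starts at the destination.

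## 1 Introduction

Rendezvous is a basic task in the cooperative control of mobile robots: a team has to assemble at one place although each member perceives only its surroundings. In applications such as docking or the recovery of a fleet, the place and the final orientation are prescribed, and few members may know them. The robots must stay close enough to sense each other and far enough apart to be safe. Since a fixed safety distance is incompatible with meeting at a point, it is natural to ask how long that distance can be kept.

Rendezvous under limited sensing is solved for fully actuated agents in [2–4] and for unicycles in [5]. A smooth feedback for unicycles on a fixed digraph is given in [6], and leader–follower consensus in position and orientation under range constraints is obtained in [7]. These results do not provide a safety distance between all pairs of robots.

Collision avoidance is combined with connectivity in [8], where the swarm aggregates, and in [9], where a leader reaches its goal. In both, the agents do not converge to a point. Communication-free navigation of a platoon is treated in [10]. In distributed computing, point robots are brought close together [11, 12], or to one point [13], without earlier collisions. However, those robots are holonomic and the meeting place is not prescribed.

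The closest work is that of Kan, Klotz, Pasiliao, Shea and Dixon [1], who steer unicycles to a destination known to one informed robot. Their theorems assert connectivity and convergence from almost all initial conditions. Collision avoidance has no quantified margin, and it is switched off in a rendezvous region of radius $R_r>(N-1)R$. The switch depends on the distance from the informed robot to the destination, which the followers cannot measure. Each heading is shown to track the direction of a gradient, and the rate of convergence is left open.

In this work, the problem of [1] is solved from *every* connected configuration with distances above $\delta$, for any $\delta$ with $0<(N-1)\delta<R$. Every connected configuration of distinct points is of this kind for some $\delta$. The controller has the following properties.

- The clearance $\delta$ holds until all robots are in the rendezvous region, whose radius may be any $R_r>(N-1)\delta$. Afterwards the clearance is proportional to the remaining error, so no two robots ever coincide.
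- All headings converge to the prescribed orientation, and arbitrary input bounds are respected.
- The position error decays at least like $\exp(-ct^{1-2\alpha})$, where $\alpha\in(0,1/2)$ is chosen freely.

The threshold $(N-1)\delta$ is shown to be exact for the regular, anchored controllers defined in Section 2. Compared to [1], both ends of each link react to it, the followers know $N$ and recognize the informed robot, and each follower has a timer. The switch needs no broadcast, because the followers read that one bit from the heading of the informed robot.

Several ingredients come from earlier work. The potential is a variant of the navigation functions in [1, 14]. The speed is scaled by the distance to the constraints, as in Dikin's method [15], and oscillating headings are a classical remedy for the nonholonomic constraint [16]. Straight chains of disks are known to govern the topology of hard-disk configuration spaces [17, 18], and the lower bound uses the torus of nested disks from [18]. The new elements are a clearance that scales with the size of the group, a gradient inequality that excludes deadlock, and the resulting exact threshold for feedback control.

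## 2 Problem Formulation

The $N\ge2$ robots move in the plane according to

$$\dot p_i=v_ie_i,\qquad \dot\theta_i=\omega_i,\qquad e_i=[\cos\theta_i\ \ \sin\theta_i]^T,\tag{1}$$

where $\theta_i\in(-\pi,\pi]$, $|v_i|\le\bar v$ and $|\omega_i|\le\bar\omega$ for given $\bar v,\bar\omega>0$. Let $d_{ij}=\|p_i-p_j\|$ and $n_{ij}=(p_i-p_j)/d_{ij}$. Robot 1 is informed: it knows $p_1-p^*$ and $\theta^*\in(-\pi,\pi]$, where $(p^*,\theta^*)$ is the desired pose. The other robots are followers.

Each robot measures its own heading and the relative positions of the robots at distance less than $R$. It also measures $\theta_1$ when robot 1 is among them. The links to be preserved form the edge set $\mathcal E$ of a fixed connected undirected graph on $\{1,\dots,N\}$, such as a spanning tree or the whole initial sensing graph. Each robot recognizes robot 1 and its own neighbors in $\mathcal E$, and it knows the design constants, including $N$.

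The position error is $\rho=\max_i\|p_i-p^*\|$. The rendezvous region is the open disk of radius $R_r$ about $p^*$. Given $\delta>0$, the safety requirement is

$$\rho(t)\ge R_r\quad\Longrightarrow\quad d_{ij}(t)>\delta\ \text{ for all } i\ne j.\tag{2}$$

As in the design of [1], collision avoidance may thus be relaxed only when the entire group is in the region.

**Assumption 1.** Initially, $d_{ij}<R$ for $ij\in\mathcal E$, and $d_{ij}>\delta$ for all $i\ne j$. Such initial states are called admissible. The headings are arbitrary.

**Assumption 2.** $(N-1)\delta<R$.

The following class of controllers is used to state optimality.

**Definition 1.** A controller is *regular* if it produces a trajectory on $[0,\infty)$ from every admissible state and, when $p_1(0)$ and the initial headings are fixed,

1. the positions are jointly continuous in time and in the followers' initial positions;
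2. $\rho(t)\to0$ uniformly on compact sets of admissible initial positions.

It is *anchored* if $p_1(0)=p^*$ implies $p_1(t)\equiv p^*$.

A scheme in which the informed robot descends its own navigation function, as in [1], is anchored.

## 3 Control Design

### 3.1 Scaled Navigation Function

Let $(N-1)\delta<R_r\le R$. The upper bound loses nothing, since (2) for one radius implies (2) for all larger radii. Choose $\beta\in(1,3/2]$ and an even integer $m\ge2$ such that

$$\beta^3(N-1)\delta\le R_r,\qquad N(N-1)/2\le\beta^m.\tag{3}$$

The diameter $D=\max d_{ij}$ is approximated by the smooth function

$$\Delta=\Big(\sum_{i<j}d_{ij}^m\Big)^{1/m},\qquad D\le\Delta\le\beta D.$$

Fix two smooth nondecreasing functions. The step $h:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The saturation $s:[0,\infty)\to[0,1]$ is obtained by rounding the corner of $\min\{\beta x,1\}$, so that

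$$s(x)=\beta x\ \text{ on }[0,\tfrac12],\qquad \min\{x,1\}\le s(x)\le\min\{\beta x,1\}.$$

The current clearance is designed as

$$\sigma=\delta\,s\!\left(\frac{\Delta}{R_r}+h(1+\theta_1)\,h\Big(\frac{2\Delta}{\delta}-1\Big)\right).\tag{4}$$

It is nondecreasing in $\Delta$ and in $\theta_1$, and

$$\delta\min\{1,\Delta/R_r\}\le\sigma\le\delta.\tag{5}$$

Write $\sigma'=\partial\sigma/\partial\Delta$. Two situations will be used.

- If $\Delta\ge R_r$, or if $\theta_1\ge0$ and $\Delta\ge\delta$, then $\sigma=\delta$ and $\sigma'=0$.
- If $\theta_1\le-1$ or $\Delta\le\delta/2$, the state is called *released*. Then $\sigma=\delta s(\Delta/R_r)$, $\sigma'=\delta s'(\Delta/R_r)/R_r$ and $\partial\sigma/\partial\theta_1=0$.

The free space $\mathcal X$ consists of the states with $d_{ij}>\sigma>0$ for all $i\ne j$ and $d_{ij}<R$ for $ij\in\mathcal E$. On $\mathcal X$, let

$$x_{ij}=\frac{d_{ij}}\sigma,\qquad B_{ij}=s\Big(\frac{x_{ij}-1}{\beta-1}\Big),\qquad b_{ij}=1-\frac{d_{ij}^2}{R^2}.$$

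The navigation function $\varphi$ and its logarithm $U$ are defined by

$$\psi=\frac{\sigma}{\delta\prod_{i<j}B_{ij}},\qquad \varphi=\frac{\psi}{\prod_{ij\in\mathcal E}b_{ij}},\qquad U=\log\varphi.\tag{6}$$

All factors in the two products lie in $(0,1]$, so $\sigma/\delta\le\psi\le\varphi$.

To compute the gradient, let $F(x)=-\frac{d}{dx}\log s\big(\frac{x-1}{\beta-1}\big)$ for $x>1$. This function is nonnegative, equals $1/(x-1)$ near $x=1$, and vanishes for $x\ge\beta$. Put

$$f_{ij}=\frac{F(x_{ij})}{\sigma},\qquad \tau_{ij}=\begin{cases}\dfrac{2d_{ij}}{R^2-d_{ij}^2},&ij\in\mathcal E,\\ 0,&\text{otherwise},\end{cases}\qquad P=\frac1\sigma+\sum_{i<j}x_{ij}f_{ij}.$$

Here $f_{ij}$ is a repulsion, $\tau_{ij}$ is a link tension, and $P$ is the derivative of $U$ with respect to $\sigma$ at fixed distances. The gradient with respect to $p_i$ is

$$\nabla_iU=\sum_{j\ne i}\Big(\tau_{ij}-f_{ij}+P\sigma'\,(d_{ij}/\Delta)^{m-1}\Big)n_{ij}.\tag{7}$$

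The load on robot $i$ is defined as

$$\Lambda_i=\frac1\sigma+\sum_{j\ne i}\big(\tau_{ij}+f_{ij}+P\sigma'\big).\tag{8}$$

Thus $\|\nabla_iU\|\le\Lambda_i$ and $\Lambda_i\ge1/\sigma\ge1/\delta$.

### 3.2 Control Development

Let $k=\bar\omega/(2\pi)$, choose $\alpha\in[0,1/2)$, and set

$$a=\big(1+\log(\delta/\sigma)\big)^{-\alpha}\in(0,1].$$

Follower $i$ remains at rest until a time $t_i\ge1/k$. These times need not agree. From $t_i$ on, it applies

$$v_i=-\frac{\bar v}{\delta}\,\frac{e_i^T\nabla_iU}{\Lambda_i^2},\tag{9}$$

$$\omega_i=k(\theta_{di}-\theta_i),\qquad \theta_{di}=(1-a)\theta_1+a\sin\big(k(t-t_i)\big).\tag{10}$$

The informed robot goes through three stages.

**(L1)** It turns on the spot at rate $\bar\omega$, within $(-\pi,\pi]$, to the angle in $[0,\pi)$ at which its axis passes through $p^*$. If $p_1(0)=p^*$, it turns to $0$. This takes less than $1/k$, so no robot changes position during (L1).

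**(L2)** It drives straight toward $p^*$, forward or in reverse, with

$$\omega_1=0,\qquad |v_1|=\bar v/(\delta\Lambda_1)^2.\tag{11}$$

This stage ends at the time $t_a$ at which $p^*$ is reached. It is empty if $p_1(0)=p^*$.

**(L3)** From $t_a$ on, with $\epsilon=\delta/(4R_r)$, it applies

$$v_1=0,\qquad \omega_1=k(\theta_{d1}-\theta_1),\qquad \theta_{d1}=\theta^*-(\theta^*+2)\,h(2\psi/\epsilon-1).\tag{12}$$

In (L3), the informed robot first turns toward the angle $-2$, which releases the clearance in (4). It turns to $\theta^*$ once the group is so small that its heading no longer affects $\sigma$.

The controller is decentralized. A robot that senses $N-1$ others knows all distances and $\theta_1$, and can therefore evaluate its law. A robot $i$ that senses fewer knows that $\Delta\ge R\ge R_r$. In that case $\sigma=\delta$, $\sigma'=0$, $a=1$ and $\theta_{d1}=-2$. Moreover, $f_{ij}=0$ whenever $d_{ij}\ge\beta\delta$, and $\beta\delta<R$. Hence (7)–(12) involve only the robots that it senses.

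## 4 Connectivity and Convergence Analysis

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on the design data, including $N$ and the times $t_i$, and never on the initial state or the destination.

On $\mathcal X$ one has $D\le(N-1)R$, so (5) gives

$$\sigma<d_{ij}\le D\le\Delta\le C\sigma.\tag{13}$$

Let $w_i=\Lambda_iv_i$. From (9) and (11), every robot satisfies

$$|w_i|\le\bar v/\delta,\qquad |v_i|\le\bar v\sigma/\delta\le\bar v.\tag{14}$$

All $\theta_{di}$ lie in $(-\pi,\pi]$. Hence the headings stay in that interval and $|\omega_i|\le\bar\omega$. Along the closed loop,

$$\dot U=-\frac{\delta}{\bar v}\sum_{i\ge2}w_i^2+v_1e_1^T\nabla_1U+P\,\frac{\partial\sigma}{\partial\theta_1}\,\omega_1.\tag{15}$$

### 4.1 Connectivity Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $(N-1)\delta<R_r\le R$. The closed loop has a solution for all $t\ge0$, which respects the input bounds and satisfies*

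$$d_{ij}(t)<R\quad(ij\in\mathcal E),\qquad\quad d_{ij}(t)>\delta\min\{1,\rho(t)/R_r\}\quad(i\ne j).\tag{16}$$

*In particular, (2) holds. If $t_a<\infty$, then $U$ is nonincreasing on $[t_a,\infty)$, the state is released for $t\ge t_a+2/k$, and*

$$\sigma(t)\ge c\,e^{-C(t-t_a)}\qquad(t\ge t_a).\tag{17}$$

**Proof.** The initial state lies in $\mathcal X$. The vector field is smooth between finitely many switches, so there is a maximal solution in $\mathcal X$.

During (L2), $\theta_1\ge0$. As long as $\Delta\ge\delta$, one has $\sigma=\delta$, and then $\Delta>\delta$ by (13). By continuity, $\sigma=\delta$ throughout (L2). Equation (15) gives $\dot U\le|w_1|\le\bar v/\delta$ there.

In (L3), let $t_b\le\infty$ be the first time at which $\psi=\epsilon$. Note that $\psi(t_a)\ge1>\epsilon$. Before $t_b$ one has $\theta_{d1}=-2$, so $\omega_1\le0$ and $\dot U\le0$.

If $t_b$ is finite, (5) gives $\Delta(t_b)\le\epsilon R_r=\delta/4$. Since $|\mathcal E|\le(N-1)^2$, at that time

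$$\prod_{ij\in\mathcal E}b_{ij}\ge1-\frac{(N-1)^2\delta^2}{16R^2}\ge\frac{15}{16},$$

and hence $\varphi(t_b)<2\epsilon$. As long as $\Delta\le\delta/2$, the last term of (15) vanishes. Then $\dot U\le0$, and $\Delta\le R_r\varphi(t_b)<\delta/2$. Consequently, $\Delta<\delta/2$ and $\dot U\le0$ at all times after $t_b$.

For $t\ge t_a+2/k$, either $t\ge t_b$ or $\theta_1\le-2+(\pi+2)e^{-2}<-1$. The state is released in both cases.

By (13) and (14), $|\dot\Delta|\le C\Delta$. Together with $\Delta(t_a)>\delta$, this proves (17). On every bounded time interval, $\varphi$ is therefore bounded above and $\sigma$ is bounded away from zero. Each factor $B_{ij}$ or $b_{ij}$ in (6) is at least $\sigma/(\delta\varphi)$. The solution thus stays away from the boundary of $\mathcal X$ on bounded intervals, and it exists for all time.

Finally, $d_{ij}>\delta$ up to $t_a$. After $t_a$ one has $p_1=p^*$, so $\rho\le D\le\Delta$, and (16) follows from $d_{ij}>\sigma$ and (5). $\square$

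**Remark 1.** The slowing of the informed robot in (11) has no counterpart in [1], where that robot ignores the followers and the sigmoid constraint functions never vanish. Under that law, place a follower directly behind the moving informed robot, at a distance close to $R$, with its heading perpendicular to the link. Then $\dot d_{12}(0)=|v_1(0)|>0$ and the inputs are bounded, so the link breaks if the distance is close enough to $R$. No statement of [1] is used in the present proofs.

### 4.2 Convergence Analysis

Define the total load and the size of the followers' gradient by

$$\Lambda=\frac1\sigma+\sum_{i<j}(\tau_{ij}+f_{ij}),\qquad G=\sum_{i\ge2}\|\nabla_iU\|.$$

Since $P\le\beta\Lambda$ and $\sigma'\le C$, one has $\Lambda_i\le C\Lambda$ and $G\le C\Lambda$. The first lemma reverses the last inequality. In particular, $U$ has no critical point, not even a saddle, at released states. This is compatible with the obstruction in [14], because the goal lies on the boundary of the free space.

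**Lemma 1.** *At every state of $\mathcal X$ with $\sigma'=0$, $\Lambda\le C(G+1/\sigma)$. At every released state of $\mathcal X$, $\Lambda\le CG$.*

**Proof.** Since $\sum_i\nabla_iU=0$, every set $A$ of robots satisfies $\|\sum_{i\in A}\nabla_iU\|\le G$.

*Step 1: long pairs.* Call a pair $(l,r)$ long if $d_{lr}\ge(N-1)\beta\sigma$. For such a pair, put $u=n_{lr}$. The numbers $u^Tp_i$ divide the interval $[u^Tp_r,u^Tp_l]$ into at most $N-1$ gaps. One gap has length at least $d_{lr}/(N-1)$. Let $A$ be the set of robots on its upper side. For $i\in A$ and $j\notin A$,

$$u^T(p_i-p_j)\ge d_{lr}/(N-1)\ge\beta\sigma,$$

so $f_{ij}=0$. When (7) is summed over $A$, the terms internal to $A$ cancel, which gives

$$G\ge\sum_{i\in A,\ j\notin A}\Big(\tau_{ij}+P\sigma'(d_{ij}/\Delta)^{m-1}\Big)u^Tn_{ij}.$$

All terms are nonnegative. The pair $(l,r)$ occurs in the sum, and so does some edge of the connected graph $\mathcal E$. Keeping one or the other yields

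$$G\ge\tau_{lr}+P\sigma'(d_{lr}/\Delta)^{m-1},\qquad G\ge\frac{2d_{lr}}{(N-1)R^2}.\tag{18}$$

*Step 2: tensions.* A long edge has $\tau_{ij}\le G$ by (18). Any other edge has $d_{ij}<(N-1)\beta\delta\le R/\beta^2$ by (3), so its tension is at most $C$. Thus $\sum\tau_{ij}\le C(1+G)$.

*Step 3: the term $P\sigma'$.* At a released state, $\sigma\le\beta\delta\Delta/R_r\le\beta^2\delta D/R_r$. By (3), a pair at distance $D$ is long, and (18) gives

$$P\sigma'\le\beta^{m-1}G,\qquad D\le CG.\tag{19}$$

Therefore $P\sigma'\le CG$ in both cases of the lemma.

*Step 4: repulsions.* From (7),

$$\sum_{i\ge2}(p_i-p_1)^T\nabla_iU=\sum_{i<j}(\tau_{ij}-f_{ij})d_{ij}+P\sigma'\Delta.$$

The left side is at least $-DG$. Steps 2 and 3 and (13) now give $\sum f_{ij}\le C(1+G)$. As $1/\sigma\ge1/\delta$, it follows that $\Lambda\le C(G+1/\sigma)$ in both cases.

*Step 5: the term $1/\sigma$.* Consider a released state. If $\Delta\le R_r/2$, then $\sigma'=\beta\delta/R_r$, and (19) gives $1/\sigma\le P\le CG$. Otherwise $\sigma\ge\delta/2$ and $G\ge cD\ge c$, so again $1/\sigma\le CG$. $\square$

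A unicycle responds only to the component of the gradient along its heading. The next lemma shows that the oscillation in (10) recovers the whole gradient, with constants that do not deteriorate near the constraints.

Let $T=2\pi/k$ and $t_*=\max_it_i$. An interval $I=[t,t+T]$ with $t\ge t_*$ is called a *window* if it lies in stage (L2) or in $[t_a+2/k,\infty)$.

**Lemma 2.** *For a window $I=[t,t+T]$, let $J=\int_I\sum_{i=1}^Nw_i^2$. Then*

$$\max_I\Lambda\le C\Lambda(t),\qquad a(t)\,G(t)\le C\Lambda(t)\sqrt J.$$

**Proof.** Let $W=\sum_i|w_i|$ and $\eta=\int_IW$. Then $\eta\le C\sqrt J$, and $\eta\le C$ by (14).

*Step 1: variation of the forces.* On $I$, either $\sigma\equiv\delta$ or $\sigma=\delta s(\Delta/R_r)$ throughout. In both cases $\dot\sigma=\sigma'\dot\Delta$, where $|\dot\Delta|\le C\sum_i|v_i|$. Definition (8) implies

$$\sum_i|v_i|\le\sigma W,\qquad \Big(\frac1\sigma+f_{ij}+\tau_{ij}\Big)|\dot d_{ij}|\le W,\qquad P|\dot\sigma|\le CW.$$

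Since $P\ge1/\sigma+f_{ij}$ and $x_{ij}\le C$, it follows that $|\dot\sigma|\le C\sigma W$ and

$$\big(1+F(x_{ij})\big)|\dot x_{ij}|=\Big(\frac1\sigma+f_{ij}\Big)\big|\dot d_{ij}-x_{ij}\dot\sigma\big|\le CW.$$

The two barriers satisfy $|F'|\le C(1+F)^2$ and $|\partial\tau_{ij}/\partial d_{ij}|\le C(1+\tau_{ij})^2$. Hence the time derivatives of $1/\sigma$, $f_{ij}$, $\tau_{ij}$ and $P$ are bounded by $C\Lambda W$. The time derivatives of $n_{ij}$, $d_{ij}/\Delta$, $\sigma'$, $a$ and $\log\psi$ are bounded by $CW$. By (7),

$$|\dot\Lambda|+\Big\|\frac d{dt}\nabla_iU\Big\|\le C\Lambda W.$$

Gronwall's inequality gives the first claim. It follows that, for $r\in I$,

$$\|\nabla_iU(r)-\nabla_iU(t)\|\le C\Lambda(t)\,\eta.\tag{20}$$

Moreover, $a$ and $\theta_{d1}$ vary by at most $C\eta$ on $I$. For $\theta_{d1}$ this holds because $\psi\,h'(2\psi/\epsilon-1)$ is bounded. In (L2), $\theta_{d1}$ is understood to be the constant $\theta_1$.

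*Step 2: variation of the headings.* Let $c_0>0$ be a small constant. If $\eta>c_0a(t)$, the second claim follows from $G\le C\Lambda$. Assume therefore that $\eta\le c_0a(t)$.

Freeze $a$ and $\theta_{d1}$ at their values at time $t$ in the linear equations for $\theta_1$ and $\theta_i$, where $i\ge2$. This changes their solutions on $I$ by at most $C\eta$. The frozen solution for $\theta_i(r)$ is

$$\frac{a(t)}{\sqrt2}\sin\Big(k(r-t_i)-\frac\pi4\Big)$$

plus a linear combination of $1$, $e^{-k(r-t)}$ and $(r-t)e^{-k(r-t)}$. These three functions, together with $\sin k(r-t)$ and $\cos k(r-t)$, are linearly independent on $I$, and their Gram matrix does not depend on $t$. For small $c_0$, therefore,

$$\|\theta_i-\vartheta\|_{L^2(I)}\ge c\,a(t)\quad\text{for every constant }\vartheta.\tag{21}$$

For a fixed unit vector $\xi$, write $|e_i^T\xi|=|\sin(\theta_i-\vartheta)|$, where $\vartheta$ is determined modulo $\pi$. There are two cases.

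- If this quantity is at most $1/2$ on all of $I$, then $\vartheta$ can be chosen so that $|\theta_i-\vartheta|\le\pi/6$ on $I$. Thus $|e_i^T\xi|\ge|\theta_i-\vartheta|/2$, and (21) applies.
- Otherwise, since $|\omega_i|\le\bar\omega$, it exceeds $1/4$ on a subinterval of length at least $c$.

In both cases,

$$\|e_i^T\xi\|_{L^2(I)}\ge c\,a(t).\tag{22}$$

*Step 3: conclusion.* By (9), $|e_i^T\nabla_iU|=(\delta/\bar v)\Lambda_i|w_i|\le C\Lambda(t)|w_i|$ on $I$. Combining this with (20) and (22) gives

$$c\,a(t)\|\nabla_iU(t)\|\le\big\|e_i(\cdot)^T\nabla_iU(t)\big\|_{L^2(I)}\le C\Lambda(t)\big(\sqrt J+\eta\big).$$

Summing over the followers proves the second claim. $\square$

Let $L=\|p_1(0)-p^*\|$, and let $U_0\ge0$ be the value of $U$ at the initial positions with $\sigma=\delta$. The quantity

$$K=1+L+U_0$$

grows linearly with the distance to the destination, and only logarithmically as the initial state approaches a constraint.

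**Theorem 2.** *Under the hypotheses of Theorem 1, $t_a\le CK$ and*

$$\rho(t)\le\exp\!\big(CK-c\,(t-t_a)^{1-2\alpha}\big)\qquad(t\ge t_a).\tag{23}$$

*If $\alpha>0$, then also $\theta_i(t)\to\theta^*$ for every $i$. The controller is regular and anchored.*

**Proof.** *Arrival.* On a window in (L2), one has $a=1$, $\sigma=\delta$ and $\sigma'=0$. By Lemma 2, $|w_1|=\bar v/(\delta^2\Lambda_1)\ge c/\Lambda(t)$ on the window, so $1/\Lambda(t)\le C\sqrt J$. Lemmas 1 and 2 then give

$$1\le C\,\frac{G(t)+1}{\Lambda(t)}\le C\sqrt J.$$

Thus $J\ge c$.

Suppose that $M\ge1$ consecutive windows, starting at $t_*$, lie in (L2). By (11), $w_1^2=\bar v|v_1|/\delta^2$. Over these windows, therefore, $\int w_1^2\le CL$ and $\int|w_1|\le C\sqrt{ML}$. Also, $U\ge0$ in (L2) and $U(t_*)\le U_0+C$. Integrating (15) yields

$$cM\le\int\sum_{i=1}^Nw_i^2\le C\big(K+\sqrt{MK}\big).$$

Hence $M\le CK$. This proves $t_a\le CK$. Since $\dot U\le\bar v/\delta$ in (L2), it also gives $U(t_a)\le CK$.

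*Contraction.* On a window in $[t_a+2/k,\infty)$, the state is released and $v_1=0$. By (15), the two lemmas and (17),

$$U(t+T)-U(t)=-\frac\delta{\bar v}J\le-c\,a(t)^2\le-c\,(1+t-t_a)^{-2\alpha}.$$

Sum this over consecutive windows starting at $t_a+2/k+t_*$, and use the monotonicity of $U$ on $[t_a,\infty)$. The result is

$$U(t)\le CK-c\,(t-t_a)^{1-2\alpha}\qquad(t\ge t_a).$$

As $\rho\le D\le C\sigma\le Ce^U$, (23) follows.

*Orientation.* Since $\psi\le e^U\to0$, eventually $\theta_{d1}=\theta^*$, and so $\theta_1\to\theta^*$. If $\alpha>0$, then $\sigma\to0$ implies $a\to0$. Hence $\theta_{di}\to\theta^*$, and (10) gives $\theta_i\to\theta^*$.

*Regularity.* The number $K$ is bounded on compact sets of admissible positions, so the convergence is uniform on them. Stage (L1), the segment traveled in (L2) and the times $t_i$ do not depend on the followers' positions. The only other switch occurs at $t_a$. Either (L2) is empty, or the informed robot reaches the end of its segment with nonzero speed. In both cases $t_a$, and hence the trajectory, depends continuously on the followers' initial positions. The controller is anchored by construction. $\square$

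**Remark 2.** For $\alpha=0$, (23) is exponential, but the followers' headings keep oscillating. Exponential convergence of positions and headings together is not claimed.

**Remark 3.** The informed robot moves on a segment, and the followers stay within $(N-1)R$ of it. The boundary of a convex workspace is therefore avoided if $p_1(0)$ and $p^*$ lie inside it, farther than $(N-1)R$ from the boundary. The same proviso is made in [1].

When Assumption 2 fails, a simpler controller still brings the group into the rendezvous region, although not to a point or to a common heading.

**Proposition 1.** *Let $0<\delta<R$ and $R_r>(N-1)\delta$, and let Assumption 1 hold. Choose $\beta\in(1,3/2]$ with $\beta\delta<R$ and $(N-1)\beta\delta<R_r$. Set $\sigma\equiv\delta$, multiply the speed in (11) by $h(2-\|\nabla_1U\|)$, and let the informed robot rest in (L3). This decentralized controller preserves $\mathcal E$, keeps all distances above $\delta$ for all time, and gives $\rho(t)<R_r$ for all large $t$.*

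**Proof.** Now $\sigma'=0$ and $a=1$, so the law is local. In (15), the second term is at most $2|v_1|$ and the third vanishes. Hence $0\le U\le U_0+2L$. The solution therefore remains in $\mathcal X$ for all time, and $\Lambda$ is bounded along it. By (15) and $w_1^2\le\bar v|v_1|/\delta^2$, the integral $\int_0^\infty\sum_iw_i^2$ is finite.

The proofs of Lemma 2 and of (18) do not use Assumption 2. Since $\sigma$ and $\theta_1$ are now constant after $t_*$, the former applies to every interval $[t,t+T]$ with $t\ge t_*$. It follows that $G\to0$.

Since $\|\nabla_1U\|\le G$, the added factor eventually equals $1$. The speed in (L2) is then bounded below, so $t_a$ is finite. By (18), $G\ge2\beta\delta/R^2$ whenever $D\ge(N-1)\beta\delta$. Thus $\rho\le D<(N-1)\beta\delta<R_r$ for all large $t$. $\square$

### 4.3 Optimality Analysis

A disk of radius of order $\sqrt N\delta$ can hold $N$ robots with clearance $\delta$. The following theorem shows that a regular controller nevertheless needs a radius of order $N\delta$. The lower bound uses neither the kinematics nor the sensing constraints.

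**Theorem 3.** *Let Assumption 2 hold. A regular anchored controller that satisfies (2) from every admissible initial state exists if and only if*

$$R_r>(N-1)\delta.$$

*For a regular controller that need not be anchored, $R_r>(N-1)\delta/2$ is necessary.*

**Proof.** Sufficiency follows from Theorems 1 and 2, applied with the radius $\min\{R_r,R\}$. For necessity, consider a regular controller that satisfies (2), and suppose that the relevant inequality fails.

*Step 1: a torus of initial states* (cf. [18]). Choose $\ell$ with $\delta<2\ell<R/(N-1)$. For $u=(u_1,\dots,u_{N-1})$ in the torus $\mathbb T=(S^1)^{N-1}$, put

$$z_j=p^*+\ell(u_1+\dots+u_{j-1}),\qquad p_1=p^*,\qquad p_{j+1}=z_j+(j+1)\ell u_j.$$

Since $z_{j+1}-z_j=\ell u_j$ and $p_{j+1}-z_{j+1}=j\ell u_j$, induction gives $\|p_i-z_j\|\le(j-1)\ell$ for $i\le j$. All distances are therefore at most $2(N-1)\ell<R$, and

$$u_j^T(p_{j+1}-p_i)\ge2\ell>\delta\qquad(i\le j).\tag{24}$$

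With any fixed headings, these states are admissible. By regularity, there is a time $t_f>0$ at which $\rho<R_r$ for every $u$.

*Step 2: nearly straight chains.* The set

$$Z=\{(u,t)\in\mathbb T\times[0,t_f]:\ t=0\ \text{ or }\ \rho\ge R_r\}$$

is compact. By (2) and (24), all distances on $Z$ are at least some $\delta'>\delta$. Hence the map

$$g=(n_{21},n_{32},\dots,n_{N,N-1}):Z\to\mathbb T$$

is continuous. Fix a unit vector $\xi$, and let

$$Q=\{y\in\mathbb T:\ \xi^Ty_j>\delta/\delta'\text{ for all }j\}.$$

If $g\in Q$, then $\xi^T(p_N-p_1)>(N-1)\delta$. This implies $\rho>(N-1)\delta/2$, and it implies $\rho>(N-1)\delta$ if the controller is anchored. By the supposition,

$$g(u,t)\in Q\quad\Longrightarrow\quad\rho>R_r.\tag{25}$$

*Step 3: degree.* The set $Q$ is a product of open arcs. Collapsing its complement to a point $*$ defines a map $\chi:\mathbb T\to S^{N-1}$ of degree $\pm1$.

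Define $H=\chi\circ g$ on $Z$ and $H=*$ on $\{\rho\le R_r\}$. These two closed sets cover $\mathbb T\times[0,t_f]$, and the definitions agree on their intersection by (25). Thus $H$ is continuous, and $H(\cdot,t_f)$ is constant.

By (24), the $j$th component of $g(u,0)$ has a positive inner product with $u_j$. Hence $g(\cdot,0)$ is homotopic to the identity of $\mathbb T$, and $H(\cdot,0)$ has degree $\pm1$. This contradicts the homotopy invariance of the degree. $\square$

## 5 Example

The guarantees can be evaluated, without simulation, for the scenario of [1]. There $N=6$, $R=2$ m, and the rendezvous region has radius $11.5$ m. For a clearance of $\delta=0.2$ m, Assumption 2 holds and the threshold is $1$ m. The choices $R_r=1.1$ m, $\beta=1.03$ and $m=92$ satisfy (3).

By Theorems 1 and 2, from every admissible initial state the robots stay more than $0.2$ m apart until all six are within $1.1$ m of the destination. Afterwards they converge while staying more than $\rho/5.5$ apart. By Theorem 3, no regular anchored controller achieves $R_r=1$ m, although six robots with this clearance fit in any disk of radius greater than $0.2$ m.

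## 6 Conclusion

For $(N-1)\delta<R$, a message-free controller has been constructed that brings unicycles to a pose known to only one of them, from every connected configuration with distances above $\delta$. It preserves the prescribed links, respects input bounds, and keeps a quantified clearance at all times. Its rendezvous radius can be any number above $(N-1)\delta$, and no other radius is possible for regular anchored controllers.

The lower bound does not cover controllers that depend discontinuously on the initial positions or that converge only almost globally. For $(N-1)\delta\ge R$, only convergence into the rendezvous region with permanent clearance is established. Exact rendezvous in that range, and the best dependence of the convergence time on $N$, remain open.
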